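\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[boxed]{algorithm2e}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hull}{\overline{\set{X}}}
\newcommand{\fopt}{f^{(\mathrm{opt})}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\trace}{tr}

\title{Optimal Convergence of Time-Average Optimization at Every Time Slot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In time-average optimization, one vector is selected in each slot from a compact, possibly non-convex subset of $\R^I$, and the running average must solve a convex program. The dual subgradient algorithm is known to need $O(1/\epsilon^2)$ slots for accuracy $\epsilon$. With a unique Lagrange multiplier and a discarded transient phase, it needs $O(1/\epsilon)$ slots for a locally-polyhedral dual function and $O(1/\epsilon^{1.5})$ slots for a locally-smooth one. This paper gives a deterministic algorithm whose objective error and constraint violation after $T$ slots are $O(\min\{1/\sqrt{T},\sqrt{I}/T\})$ for all $T$ simultaneously. Hence every feasible Lipschitz problem has convergence time $O(1/\epsilon)$. No assumption is made on the dual problem, no accuracy or horizon is supplied, and no decision is discarded. The algorithm uses at most one linear minimization over the decision set per slot, although its other computations are heavier than a subgradient step. The bound is optimal in both $T$ and $I$. For locally-smooth problems, the worst-case convergence time is shown to be $\Theta(\min\{1/\epsilon^{1.5},\sqrt{I}/\epsilon\})$.
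\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

A scheduler that chooses among finitely many transmission modes can deliver an intermediate rate only on average. Users may stop to measure this average at any time, so it should approach its target quickly and then stay there.

Let $\set{X}\subset\R^I$ be a compact decision set with convex hull $\hull$, and let $f,g_1,\dotsc,g_J$ be convex functions. A decision $x(t)\in\set{X}$ is made in each slot $t\in\{0,1,2,\dotsc\}$. The running average $\bar{x}(T)=\frac1T\sum_{t=0}^{T-1}x(t)$ should approximately solve
\begin{align}
\label{eq:problem}
\text{Minimize}\quad & f(x)\\
\text{Subject to}\quad & g_1(x)\le 0,\ \dotsc,\ g_J(x)\le 0, \qquad x\in\hull. \notag
\end{align}
The \emph{convergence time} is the first time from which the objective error and all constraint violations of $\bar{x}(T)$ remain at most $\epsilon$.

Supittayapornpong, Huang, and Neely \cite{SHN} analyze this problem with the drift-plus-penalty algorithm \cite{Neely}, which is a dual subgradient method with primal averaging \cite{NO}. They obtain convergence time $O(1/\epsilon^2)$ under a Slater condition. Their main theorems assume a unique Lagrange multiplier and start the average after a transient phase. They give $O(1/\epsilon)$ when the dual function is locally polyhedral and $O(1/\epsilon^{1.5})$ when it is locally smooth, meaning that it falls off linearly or quadratically from its maximizer. The stepsize depends on $\epsilon$, and the error bound levels off at order $\epsilon$.

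Faster methods have since appeared in neighboring models. The $O(1/\epsilon)$ method of \cite{YN} takes proximal steps over a convex set, so its iterates need not belong to $\set{X}$. In online resource allocation, first-order methods reach total error $O(T^{1/3})$ \cite{Gao}, $O(\log^2T)$ \cite{Ma}, and $O(\log T)$ \cite{Lyu}. These results concern one known horizon and require growth or non-degeneracy of the dual problem. Cutting-plane methods find an $\epsilon$-optimal \emph{weighted} combination of points of $\set{X}$ with $O(\log(1/\epsilon))$ linear minimizations in fixed dimension; see \cite{NOR,HWP} and references therein.

A second line of work turns points of $\hull$ into sequences in $\set{X}$. Herding approaches a given interior point at rate $O(1/T)$ \cite{CWS}. A moving point can be tracked with bounded accumulated error \cite{BB,VL}, and the identity $(I+1)\hull=I\hull+\set{X}$ \cite{Schneider} gives a bound of order $I$. The recently proved Euclidean Steinitz theorem \cite{OpenAI} orders any given list of decisions so that its partial sums deviate from their linear trend by $O(\sqrt{I})$.

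Combining these two lines already gives something, and we do not claim it as new. Tracking the output of a cutting-plane method gives error $O(1/T)$ with a constant at least linear in $I$. Alternatively, for one prescribed $\epsilon$, one can compute a combination during a discarded transient phase and then repeat a well-ordered list, for an error of $O(\epsilon+\sqrt{I}/T)$. Neither gives $O(\sqrt{I}/T)$ for all $T$. To get below $\epsilon$, the second approach must switch to better combinations infinitely often, and each switch can leave behind a rounding error of order $\sqrt{I}$. General online vector balancing cannot keep the sum of such errors bounded, even with randomization in the plane \cite{KRR}. We keep it bounded by returning to old combinations and rounding them again. The main difficulty is to limit the number of returns, because old combinations are inaccurate.

This paper makes three contributions.
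\begin{enumerate}
\item We give one deterministic algorithm with error $O(\min\{1/\sqrt{T},\sqrt{I}/T\})$ at every $T\ge1$ (Theorem~\ref{thm:main}). The hidden factor is an absolute constant times the Lipschitz constant and the diameter. The Slater, uniqueness, polyhedral, and smoothness assumptions of \cite{SHN} are all removed. A variant uses the same two subproblems per slot as \cite{SHN}.
\item We prove that an infinite stream of rounding problems can be solved with total error $O(\sqrt{I})$, while the $j$th problem is revised a number of times that is bounded in terms of $j$ alone (Theorem~\ref{thm:revise}).
\item We show that no decision sequence has a better worst-case order (Theorem~\ref{thm:lower}). For locally-smooth problems, the exponent $1.5$ of \cite{SHN} cannot be lowered without dependence on $I$, and our dependence is the best possible (Theorem~\ref{thm:smooth}).
\end{enumerate}

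Section~\ref{sec:model} describes the model. Section~\ref{sec:plan} computes weighted combinations, and Section~\ref{sec:round} develops the rounding scheme. Section~\ref{sec:main} assembles the algorithm and proves its convergence. Section~\ref{sec:sample} presents problems that give the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{TIME-AVERAGE OPTIMIZATION}
\label{sec:model}

\subsection{Assumptions and error measure}

All norms are Euclidean unless indicated. As in \cite{SHN}, let $\set{Y}\supseteq\hull$ be a compact convex set on which $f,g_1,\dotsc,g_J$ are convex and $M$-Lipschitz. Let $D>0$ be its diameter, and write $g=(g_1,\dotsc,g_J)$. We assume that \eqref{eq:problem} is feasible. It then has a solution $x^\ast$, with value $\fopt$. The \emph{error} of a point $x\in\set{Y}$ is
\begin{equation*}
\Delta(x)=\max\{0,\ f(x)-\fopt,\ g_1(x),\dotsc,g_J(x)\}.
\end{equation*}
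This function is convex and $M$-Lipschitz. It is at most $MD$ because $\Delta(x^\ast)=0$.

The \emph{excess} of a list of $t$ decisions with sum $s$ is $t\Delta(s/t)$. For any points $\mu_i\in\hull$ and real numbers $t_i\ge0$ with sum $t$, convexity and Lipschitz continuity give
\begin{equation}
\label{eq:excess}
t\Delta(s/t)\le\sum_i t_i\Delta(\mu_i)+M\Bigl\lVert s-\sum_i t_i\mu_i\Bigr\rVert .
\end{equation}
In particular, excess is subadditive when lists are concatenated.

\subsection{Subproblems solved in one slot}

The algorithm makes at most one \emph{query} per slot, and each decision is a point returned by some query made so far. Other computations use only stored answers. They are assumed exact and are not counted. Two kinds of queries are considered. In both, a vector $z\in\R^I$ is chosen and the answer includes
\begin{equation*}
x\in\argmin_{x'\in\set{X}}z^\top x'.
\end{equation*}

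A \emph{response query} also returns
\begin{equation*}
y\in\argmin\{f(y'):y'\in\set{Y},\ g(y')\le0,\ z^\top y'\ge z^\top x\}.
\end{equation*}
This convex program does not involve $\set{X}$, and $x^\ast$ is feasible for it. Therefore
\begin{equation}
\label{eq:response}
\Delta(y)=0,\qquad z^\top(x-y)\le0.
\end{equation}
This is the separation condition of Blackwell approachability \cite{Blackwell}, used in the spirit of \cite{BS}.

A \emph{Lagrangian query} is the step of \cite{SHN}. It takes $\lambda=(w,z)\in\Pi=\R_+^J\times\R^I$ and returns $x$ together with a minimizer $y$ of $f(y)+w^\top g(y)-z^\top y$ over $\set{Y}$. With $h(x,y)=(g(y),x-y)$, this pair attains the dual function
\begin{equation*}
d(\lambda)=\min_{x\in\hull,\,y\in\set{Y}}\bigl[f(y)+\lambda^\top h(x,y)\bigr]\le\fopt .
\end{equation*}
Only when these queries are used, we assume that some $\lambda^\ast\in\Pi$ has $d(\lambda^\ast)=\fopt$ and that a number $R\ge\norm{\lambda^\ast}+1$ is known. The multiplier need not be unique. Let $H\ge D$ bound $\norm{h}$ on $\hull\times\set{Y}$.

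The two cases are treated together by setting
\begin{equation}
\label{eq:nK}
(n,K)=\begin{cases}(I,\ MD)&\text{for response queries},\\ (I+J,\ (1+M)RH)&\text{for Lagrangian queries}.\end{cases}
\end{equation}
In both cases $K\ge MD$. Throughout, $m=I+1$, so that $m\le2n$.

\subsection{Two facts about sums of vectors}

Let $v_i$ be vectors of norm at most $1$, and let $\theta_i$ be real numbers with fractional parts $\varphi_i$. There are integers $N_i\in\{\lfloor\theta_i\rfloor,\lceil\theta_i\rceil\}$ with
\begin{equation}
\label{eq:indep}
\Bigl\lVert\sum_i(N_i-\theta_i)v_i\Bigr\rVert^2\le\sum_i\varphi_i(1-\varphi_i),
\end{equation}
because independent unbiased rounding satisfies this in expectation.

Let $\sigma_I$ be the least number with the following property: every finite family of vectors in the unit ball of $\R^I$ with sum zero has an ordering whose partial sums all have norm at most $\sigma_I$. The classical bound is $\sigma_I\le I$ \cite{GS}. The Euclidean Steinitz theorem \cite{OpenAI} states that, for an absolute constant $C_0$,
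\begin{equation}
\label{eq:steinitz}
\sigma_I\le C_0\sqrt{I}.
\end{equation}
This is the only result beyond textbook material on which the proofs rely.

\section{COMPUTING A PLAN}
\label{sec:plan}

A \emph{$\delta$-plan} consists of at most $m$ points $x_i\in\set{X}$ and positive weights $p_i$ with sum $1$ such that the mean $\mu=\sum_ip_ix_i$ satisfies $\Delta(\mu)\le K\delta$. This section computes one with at most
\begin{equation*}
N(\delta)=1+5n\ln\Bigl(1+\frac{1}{n\delta^2}\Bigr)
\end{equation*}
queries. We add a trace constraint to the inscribed ellipsoid method \cite{TKE} and extract an accuracy certificate in the sense of \cite{NOR}. Methods that cover low and high dimensions at once are developed in \cite{RN,AllDim}, and no novelty is claimed for the order of $N(\delta)$. A short proof of the form needed here is included.

\begin{lemma}
\label{lem:cut}
Let $\set{U}$ be a nonempty compact convex subset of the unit ball of $\R^n$, and let $\delta>0$. Suppose each chosen point $u_s\in\set{U}$ is answered by an arbitrary vector $h_s\in\R^n$. There is a deterministic rule that chooses at most $N(\delta)$ points and then outputs a probability vector $\alpha$ with
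\begin{equation}
\label{eq:certificate}
\sum_s\alpha_sh_s^\top(u-u_s)\le\delta\max_s\norm{h_s}\quad\text{for all }u\in\set{U}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $\norm{h}_A=\sqrt{h^\top Ah}$. At step $t\ge1$, let $(u_t,A_t)$ maximize $\det A$ over $u\in\set{U}$ and positive semidefinite $A$, subject to
\begin{equation}
\label{eq:ellipsoid}
\trace A+\norm{u}^2\le1+n\delta^2,\qquad h_s^\top(u-u_s)\ge\norm{h_s}_A\quad(s<t).
\end{equation}
After receiving $h_t$, stop unless some $u\in\set{U}$ has $h_s^\top(u-u_s)>\delta\norm{h_s}$ for all $s\le t$. On stopping, the minimax theorem gives \eqref{eq:certificate}.

Whenever step $t$ is executed, some pair $(u,\delta^2\mathrm{Id})$ is feasible. With the trace constraint, this yields
\begin{equation*}
\delta^{2n}\le\det A_t\le(\delta^2+1/n)^n.
\end{equation*}
Since $\ln(81/64)>1/5$, it suffices to prove $\det A_{t+1}\le(8/9)^2\det A_t$ whenever step $t+1$ is executed. Note that $h_t\neq0$ in that case.

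Write $A_t=ZZ^\top$ and $A_{t+1}=Z\Xi^2Z^\top$, where $\Xi$ is diagonal with entries $\xi_i>0$. Put $\xi=\min_i\xi_i$, $a=(u_{t+1}-u_t)/2$, and $G=Z\Xi Z^\top$. Both $(u_t,A_t)$ and $(u_{t+1},A_{t+1})$ satisfy \eqref{eq:ellipsoid}. We claim that the midpoint $u_t+a$ satisfies it with each of the matrices
\begin{equation*}
A'=Z\Bigl(\frac{\mathrm{Id}+\Xi}{2}\Bigr)^2Z^\top,\qquad A''=G+aa^\top .
\end{equation*}
The trace constraint holds because $G\preceq A'\preceq(A_t+A_{t+1})/2$ and $\norm{u_t+a}^2+\norm{a}^2=(\norm{u_t}^2+\norm{u_{t+1}}^2)/2$. For $s<t$, let $\beta=h_s^\top(u_t+a-u_s)$. Then
\begin{align*}
\norm{h_s}_{A'}&\le\tfrac12\bigl(\norm{h_s}_{A_t}+\norm{h_s}_{A_{t+1}}\bigr)\le\beta,\\
h_s^\top Gh_s&\le\norm{h_s}_{A_t}\norm{h_s}_{A_{t+1}}\le(\beta-h_s^\top a)(\beta+h_s^\top a).
\end{align*}
The second line says $\norm{h_s}_{A''}\le\beta$, so the claim holds.

Thus $\det A'$ and $\det A''$ are at most $\det A_t$. The first bound and $(1+\xi_i)/2\ge\sqrt{\xi_i}$ give $\det\Xi\le4\xi/(1+\xi)^2$. This is at most $8/9$ if $\xi\le1/2$. The second bound gives $(1+a^\top G^{-1}a)\det\Xi\le1$. Since $h_t^\top a\ge\frac12\norm{h_t}_{A_{t+1}}$ and $G\preceq A_{t+1}/\xi$,
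\begin{equation*}
a^\top G^{-1}a\ge\frac{(h_t^\top a)^2}{h_t^\top Gh_t}\ge\frac{\xi}{4}.
\end{equation*}
Hence $\det\Xi\le8/9$ also if $\xi\ge1/2$. Finally, $\det A_{t+1}=(\det\Xi)^2\det A_t$.
\end{IEEEproof}

\begin{lemma}
\label{lem:plan}
With either kind of query, a $\delta$-plan can be computed from at most $N(\delta)$ queries.
\end{lemma}
\begin{IEEEproof}
Let $(x_s,y_s)$ be the answer to query $s$. For the weights of Lemma~\ref{lem:cut}, put $\mu=\sum_s\alpha_sx_s$ and $\hat y=\sum_s\alpha_sy_s$. By Carath\'eodory's theorem, $\mu$ is a convex combination of at most $m$ of the $x_s$. It remains to bound $\Delta(\mu)$.

For response queries, let $\set{U}$ be the unit ball, query $z=u_s$, and set $h_s=x_s-y_s$. Relations \eqref{eq:response} and \eqref{eq:certificate} give $\Delta(\hat y)=0$ and $\norm{\mu-\hat y}\le D\delta$. Hence $\Delta(\mu)\le MD\delta$.

For Lagrangian queries, let $\set{U}$ be the intersection of $\Pi$ with the unit ball, query $\lambda_s=Ru_s$, and set $h_s=h(x_s,y_s)$. We have $f(y_s)+\lambda_s^\top h_s\le\fopt$. By \eqref{eq:certificate} and Jensen's inequality,
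\begin{equation*}
f(\hat y)+\lambda^\top h(\mu,\hat y)\le\fopt+RH\delta\quad\text{for all }\lambda\in R\,\set{U}.
\end{equation*}
Taking $\lambda=0$ gives $f(\hat y)\le\fopt+RH\delta$. Next take $\lambda=\lambda^\ast+e$ with $e\in\set{U}$. Since $f(\hat y)+\lambda^{\ast\top}h(\mu,\hat y)\ge\fopt$, we get $e^\top h(\mu,\hat y)\le RH\delta$. So $\norm{\mu-\hat y}$ and all components of $g(\hat y)$ are at most $RH\delta$. Hence $\Delta(\mu)\le(1+M)RH\delta$.
\end{IEEEproof}

\section{ROUNDING WITH FINITELY MANY REVISIONS}
\label{sec:round}

This section studies the following process. At stage $k=1,2,\dotsc$, a matrix $V_k$ arrives. It has $m_k\le m$ columns, each in the unit ball of $\R^I$, and is called \emph{batch} $k$. To \emph{set} batch $j$ means to receive an arbitrary offset $\theta\in\R^{m_j}$ and then choose $c_j$ with $\theta+c_j\in\Z^{m_j}$. Batch $k$ must be set in stage $k$. Earlier batches may be set again, each time with a new offset, and the new $c_j$ replaces the old one. The aim is to keep $\sum_{j\le k}V_jc_j$ small while setting each batch only a few times.

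We use the floating-variable technique of \cite{BF,BG}. Later batches absorb the errors of earlier ones by a back-substitution that resembles nearest-plane rounding \cite{Babai}. Revisions in online vector balancing are also studied in \cite{Gupta}, where changes are counted per update. Here the count must be bounded over the whole lifetime of a batch, independently of $I$.

The following numbers depend only on $j$:
\begin{equation*}
\gamma_j=2^{-j},\quad
\Gamma_j=\prod_{l=1}^j(1+2^l),\quad
\omega_j=2^j\Gamma_j^2,\quad
B_j=2^{j+1}\Gamma_j,\quad
Q_j=\prod_{l=1}^j(1+2^{l+2}).
\end{equation*}
Note that $\sum_{l>j}\gamma_l=\gamma_j$, $\Gamma_j^2/\omega_j=\gamma_j$, and $B_j^2/\omega_j=4/\gamma_j$.

The first lemma shows that a change in one batch can be almost cancelled by later batches, except in $O(I)$ directions over all batches together.

\begin{lemma}
\label{lem:directions}
Fix $k$. There are nonnegative integers $\rho^k_1,\dotsc,\rho^k_k$ with sum at most $I$, determined by $V_1,\dotsc,V_k$, with the following property. For each $j\le k$ there is a linear space $\set{W}_j$ of tuples $(d_j,\dotsc,d_k)\in\R^{m_j}\times\dots\times\R^{m_k}$, of dimension at least $m_j-\rho^k_j-\gamma_jm$, on which
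\begin{equation}
\label{eq:cheap}
\Bigl\lVert\sum_{l=j}^kV_ld_l\Bigr\rVert^2+\sum_{l=j}^k\frac{\norm{d_l}^2}{\omega_l}\le3\gamma_j\norm{d_j}^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The squared singular values of $V_l$ sum to at most $m$. So there is a subspace $\set{G}_l\subseteq\R^{m_l}$ of codimension at most $\gamma_lm$ on which $\norm{V_ld}^2\le\norm{d}^2/\gamma_l$.

Start with $\set{F}_k=\R^I$, and proceed for $l=k,\dotsc,1$ as follows. Let $P_l$ be the orthogonal projection onto $\set{F}_l$. The singular value decomposition of $P_lV_l$ on $\set{G}_l$ splits this space as $\set{G}_l^+\oplus\set{G}_l^-$, where
\begin{equation*}
\norm{P_lV_ld}^2\ge\gamma_l\norm{d}^2\ \text{ on }\set{G}_l^+,\qquad
\norm{P_lV_ld}^2\le\gamma_l\norm{d}^2\ \text{ on }\set{G}_l^- .
\end{equation*}
Put $\rho^k_l=\dim\set{G}_l^+$, and let $\set{F}_{l-1}$ be the orthogonal complement of $P_lV_l\set{G}_l^+$ in $\set{F}_l$. The dimension drops by $\rho^k_l$, so $\sum_l\rho^k_l\le I$.

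Given $d_j\in\set{G}_j^-$, put $e_j=V_jd_j-P_jV_jd_j$. This vector is orthogonal to $\set{F}_j$ and has norm at most $\Gamma_j\norm{d_j}$. Suppose $j<l\le k$ and $e_{l-1}\perp\set{F}_{l-1}$. Then $P_le_{l-1}\in P_lV_l\set{G}_l^+$. Hence there is a unique $d_l\in\set{G}_l^+$ for which $e_l=e_{l-1}+V_ld_l$ is orthogonal to $\set{F}_l$. It satisfies
\begin{equation*}
\norm{d_l}\le\gamma_l^{-1/2}\norm{e_{l-1}},\qquad\norm{e_l}\le(1+\gamma_l^{-1})\norm{e_{l-1}}.
\end{equation*}
By induction, $\norm{d_l}$ and $\norm{e_l}$ are at most $\Gamma_l\norm{d_j}$ for $j\le l\le k$.

The tuple $(d_j,\dotsc,d_k)$ depends linearly on $d_j$. These tuples therefore form a space $\set{W}_j$ of dimension $\dim\set{G}_j^-\ge m_j-\gamma_jm-\rho^k_j$. Since $e_k=0$, we have $\sum_{l=j}^kV_ld_l=P_jV_jd_j$. The left side of \eqref{eq:cheap} is thus at most $(\gamma_j+\sum_{l\ge j}\gamma_l)\norm{d_j}^2=3\gamma_j\norm{d_j}^2$.
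\end{IEEEproof}

For $0\le j\le k$ and $r\in\R^I$, define
\begin{equation}
\label{eq:potential}
\Phi^k_j(r)=\min\biggl\{\Bigl\lVert r+\sum_{l=j+1}^kV_lu_l\Bigr\rVert^2+\sum_{l=j+1}^k\frac{\norm{u_l}^2}{\omega_l}\ :\ u_l\in[-B_l,B_l]^{m_l}\biggr\}.
\end{equation}
This measures how much of an error $r$ cannot be cheaply cancelled by the batches after $j$. It satisfies
\begin{equation}
\label{eq:monotone}
\Phi^k_0(0)=0,\qquad\Phi^k_k(r)=\norm{r}^2,\qquad0\le\Phi^{k+1}_j(r)\le\Phi^k_j(r),
\end{equation}
where the last inequality follows by taking $u_{k+1}=0$.

\begin{lemma}
\label{lem:one}
Let $1\le j\le k$ and $\Phi^k_{j-1}(r)\le3m$. For every $\theta\in\R^{m_j}$ there is a vector $c$ with $\theta+c\in\Z^{m_j}$, $\norm{c}_\infty\le2B_j$, and
\begin{equation}
\label{eq:one}
\Phi^k_j(r+V_jc)\le\Phi^k_{j-1}(r)+\tfrac14\rho^k_j+\tfrac54\gamma_jm .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\set{E}(u)$, with $u=(u_j,\dotsc,u_k)$, be the quadratic function minimized in the definition of $\Phi^k_{j-1}(r)$. Start from a minimizer. Confine coordinate $i$ of $u_j$ to a unit interval with endpoints in $\Z-\theta_i$ that contains its starting value, and let $\varphi_i\in[0,1]$ denote its position in this interval. For $l>j$, confine the coordinates of $u_l$ to $[-B_l,B_l]$. Call a coordinate \emph{frozen} when it is at an endpoint of its interval. Define
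\begin{equation*}
\Psi(u)=\set{E}(u)+3\gamma_j\sum_{i=1}^{m_j}\varphi_i(1-\varphi_i).
\end{equation*}

Suppose a nonzero $d\in\set{W}_j$ vanishes on all frozen coordinates. By \eqref{eq:cheap}, $\Psi$ is concave in direction $d$. Consider the maximal admissible segment through $u$ in this direction, and move to an endpoint at which $\Psi$ is no larger. This freezes at least one more coordinate. Repeat until no such $d$ exists. At that point,
\begin{equation}
\label{eq:energy}
\set{E}(u)\le\Psi(u)\le\Phi^k_{j-1}(r)+\tfrac34\gamma_jm\le4m .
\end{equation}

A frozen coordinate of $u_l$ with $l>j$ contributes $4/\gamma_l$ to $\set{E}(u)$. So $u_l$ has at most $\gamma_lm$ frozen coordinates, and all batches after $j$ together have at most $\gamma_jm$. Since the process has stopped, at least $\dim\set{W}_j$ coordinates are frozen in total. Therefore at most $\rho^k_j+2\gamma_jm$ coordinates of $u_j$ are not frozen.

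Round these coordinates to the endpoints of their intervals, independently and without bias. Each adds at most $1/4$ to the expectation of $\lVert r+\sum_{l=j}^kV_lu_l\rVert^2$. Let $c$ be an outcome for $u_j$ that does not exceed the expectation. Then $\norm{c}_\infty\le B_j+1\le2B_j$. Using $u_{j+1},\dotsc,u_k$ in \eqref{eq:potential} and applying \eqref{eq:energy} proves \eqref{eq:one}.
\end{IEEEproof}

Write $r_j=\sum_{l\le j}V_lc_l$ for the current choices, with $r_0=0$. Algorithm~\ref{alg:round} maintains a relaxed form of \eqref{eq:one}:
\begin{equation}
\label{eq:invariant}
\Phi^k_j(r_j)\le\Phi^k_{j-1}(r_{j-1})+\tfrac14\rho^k_j+2\gamma_jm .
\end{equation}
The gap between the two inequalities makes every revision pay for itself.

\begin{algorithm}
\DontPrintSemicolon
\For{$k=1,2,\dotsc$}{
Receive $V_k$.\;
Let $j_k$ be the least $j<k$ that violates \eqref{eq:invariant}, or $j_k=k$ if there is none.\;
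\For{$j=j_k,\dotsc,k$}{
Receive an offset and choose $c_j$ by Lemma~\ref{lem:one} with $r=r_{j-1}$.\;
}
}
\caption{Rounding with revisions}
\label{alg:round}
\end{algorithm}

\begin{theorem}
\label{thm:revise}
For any matrices and offsets, Algorithm~\ref{alg:round} is well defined and always has $\norm{c_j}_\infty\le2B_j$. At the end of every stage $k$,
\begin{equation*}
\Bigl\lVert\sum_{j=1}^kV_jc_j\Bigr\rVert\le\sqrt{3m}.
\end{equation*}
Over the entire infinite run, batch $j$ is set at most $Q_j$ times.
\end{theorem}
\begin{IEEEproof}
If \eqref{eq:invariant} holds for the indices $1,\dotsc,j$, summing it gives
\begin{equation}
\label{eq:threem}
\Phi^k_j(r_j)\le I/4+2m\le3m .
\end{equation}
In stage $k$, inequality \eqref{eq:invariant} holds below $j_k$ by definition. By \eqref{eq:threem}, Lemma~\ref{lem:one} applies successively to $j_k,\dotsc,k$ and establishes \eqref{eq:invariant} for those indices. Thus \eqref{eq:threem} holds for every $j\le k$ at the end of the stage. The case $j=k$ is the claimed norm bound.

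Now fix $j$. For $k\ge j$, let $\phi_k\in[0,3m]$ be the value of $\Phi^k_j(r_j)$ at the end of stage $k$. Consider a stage $k>j$.

i) If $j_k>j$, then $r_j$ is unchanged, and \eqref{eq:monotone} gives $\phi_k\le\phi_{k-1}$.

ii) If $j_k=j$, then $r_{j-1}$ is unchanged. The old vector $r_j^{\mathrm{old}}$ violates \eqref{eq:invariant}, and the new one satisfies \eqref{eq:one}. Hence
\begin{equation*}
\phi_k<\Phi^k_j(r_j^{\mathrm{old}})-\tfrac34\gamma_jm\le\phi_{k-1}-\tfrac34\gamma_jm .
\end{equation*}

In a run of consecutive stages with $j_k\ge j$, case ii) therefore occurs fewer than $4/\gamma_j=2^{j+2}$ times. Allowing for stage $j$ itself, at most $2^{j+2}$ stages of the run have $j_k=j$. Let $\tau_j$ count all stages with $j_k\le j$, so that $\tau_0=0$. There are at most $\tau_{j-1}+1$ maximal runs. It follows that
\begin{equation*}
\tau_j+1\le(\tau_{j-1}+1)(1+2^{j+2}),
\end{equation*}
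and so $\tau_j<Q_j$. Batch $j$ is set only in stages with $j_k\le j$, and at most once in each.
\end{IEEEproof}

\section{GENERAL CONVERGENCE RESULT}
\label{sec:main}

Time is divided into frames. While the decisions of one frame are played, its queries compute the next plan. An opening phase of $O(n)$ slots is followed by a main phase that lasts forever. Both phases count toward the average. Define
\begin{equation*}
S_j=16\cdot4^jB_jQ_j^2,\qquad\delta_j=4^{-S_j}/\sqrt{n}.
\end{equation*}
Then $N(\delta_j)\le1+5nS_j\ln17\le20nS_j$.

\subsection{Opening phase}

Frame $i=0,1,\dotsc$ has $6\cdot2^i$ slots. The phase ends with the first frame that has at least $20nS_1$ slots, and the queries of that frame compute a $\delta_1$-plan. The total length $T_0$ of the phase satisfies
\begin{equation}
\label{eq:T0}
n\le T_0\le80S_1n .
\end{equation}

Each earlier frame $i$ computes a $2^{-i/2}$-plan, which needs at most $1+5\cdot2^i$ queries. Frame $i+1$ plays this plan greedily, as in herding \cite{CWS}. Let $\mu$ be its mean, and let $e$ be the sum of $x(t)-\mu$ over the elapsed slots of the frame. The next decision is a point $x$ of the plan with $e^\top(x-\mu)\le0$. Such a point exists because the weighted average of these numbers is zero. Frame $0$ repeats the point of $\set{X}$ returned by the first query.

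\begin{lemma}
\label{lem:opening}
For $1\le T\le T_0$, the first $T$ decisions have excess at most $23K\sqrt{T}$.
\end{lemma}
\begin{IEEEproof}
Each greedy decision increases $\norm{e}^2$ by at most $D^2$. By \eqref{eq:excess}, the first $t\le12\cdot2^i$ decisions of frame $i+1$ have excess at most
\begin{equation*}
tK2^{-i/2}+MD\sqrt{t}\le5K\sqrt{t}.
\end{equation*}
The same bound holds in frame $0$ because $\Delta\le K$. The lengths of the completed frames double and are at most $T$. Adding the current partial frame gives a total of at most $5K\sqrt{T}\,[1+(1-2^{-1/2})^{-1}]\le23K\sqrt{T}$.
\end{IEEEproof}

\subsection{Main phase}

Let plan $j$ be the $\delta_j$-plan, with points $x_{j,i}$, weights $p_{j,i}$, and mean $\mu_j$. The vectors $v_{j,i}=(x_{j,i}-\mu_j)/D$ have norm at most $1$ and satisfy $\sum_ip_{j,i}v_{j,i}=0$.

A decision that has been played cannot be withdrawn. To revise a rounding, the algorithm therefore plays about $L_jp_{j,i}$ further copies of each point $x_{j,i}$ and adjusts these new counts. Only points with many copies leave room for an adjustment. Call index $i$ \emph{frequent} if $L_jp_{j,i}\ge8B_j$, and \emph{rare} otherwise. The next lemma chooses $L_j$ so that rare indices matter little and all returns to plan $j$ are affordable.

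\begin{lemma}
\label{lem:length}
There is an integer $L_j\ge44nS_{j+1}$ with
\begin{equation}
\label{eq:length}
\sum_{i\ \mathrm{rare}}L_jp_{j,i}\le\frac{m}{4^jQ_j^2},\qquad Q_jL_j\delta_j\le2^{-j}\sqrt{n}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Consider the candidates $L=44nS_{j+1}2^s$ for $s=0,\dotsc,S_j-1$. For fixed $i$, the values $Lp_{j,i}$ that are below $8B_j$ form a geometric sequence with sum at most $16B_j$. Sum over $i$ and average over the candidates. For some candidate, the first expression in \eqref{eq:length} is at most $16B_jm/S_j=m/(4^jQ_j^2)$.

For the second inequality, observe that
\begin{equation*}
S_{j+1}/S_j=8(1+2^{j+1})(1+2^{j+3})^2\le32B_jQ_j^2\le S_j
\end{equation*}
and $44\cdot2^jQ_j\le S_j$. Every candidate thus satisfies
\begin{equation*}
Q_jL\delta_j\le44Q_jS_{j+1}2^{-S_j}\sqrt{n}\le2^{-j}S_j^3\,2^{-S_j}\sqrt{n}\le2^{-j}\sqrt{n},
\end{equation*}
where the last step uses $S_j\ge10$.
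\end{IEEEproof}

By \eqref{eq:indep} and \eqref{eq:length}, the numbers $L_jp_{j,i}$ for rare $i$ can be rounded up or down to integers $a_{j,i}\ge0$ with
\begin{equation}
\label{eq:rare}
\Bigl\lVert\sum_{i\ \mathrm{rare}}(a_{j,i}-L_jp_{j,i})v_{j,i}\Bigr\rVert\le\frac{\sqrt{m}}{2^jQ_j}.
\end{equation}
Let $V_j$ be the matrix whose columns are the $v_{j,i}$ with frequent $i$. Algorithm~\ref{alg:main} passes these matrices to Algorithm~\ref{alg:round}. The counter $q_j$ records how often batch $j$ has been set. Initially $q_j=0$ and $c_j=0$.

\begin{algorithm}
\DontPrintSemicolon
Run the opening phase, which supplies plan $1$.\;
\For{$k=1,2,\dotsc$}{
Form $L_k$, $a_{k,i}$, and $V_k$ from plan $k$, and start an empty frame.\;
Run stage $k$ of Algorithm~\ref{alg:round}. Whenever it sets a batch $j$:\;
\quad increase $q_j$ by $1$ and supply the offset $(q_jL_jp_{j,i})_{i\ \mathrm{frequent}}$;\;
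\quad for frequent $i$, add $L_jp_{j,i}+c^{\mathrm{new}}_{j,i}-c^{\mathrm{old}}_{j,i}$ copies of $x_{j,i}$ to the frame;\;
\quad for rare $i$, add $a_{j,i}$ copies of $x_{j,i}$ to the frame.\;
Order the frame so that all partial sums of deviations from its mean have norm at most $\sigma_ID$.\;
Play the frame, using its queries to compute plan $k+1$.\;
}
\caption{Time-average algorithm}
\label{alg:main}
\end{algorithm}

\begin{lemma}
\label{lem:ends}
Algorithm~\ref{alg:main} is well defined and makes at most one query per slot. At the end of every frame of the main phase, the decisions of this phase so far have excess at most $6K\sqrt{n}$.
\end{lemma}
\begin{IEEEproof}
For frequent $i$, the number of added copies is the difference of the integers $q_jL_jp_{j,i}+c^{\mathrm{new}}_{j,i}$ and $(q_j-1)L_jp_{j,i}+c^{\mathrm{old}}_{j,i}$. Since $|c^{\mathrm{new}}_{j,i}-c^{\mathrm{old}}_{j,i}|\le4B_j$, it lies between $\frac12L_jp_{j,i}$ and $\frac32L_jp_{j,i}$. Batch $k$ is set in stage $k$. By \eqref{eq:length}, frame $k$ thus has at least $(L_k-m)/2\ge20nS_{k+1}$ slots, which is enough to compute plan $k+1$. The required ordering exists because the deviations have sum zero and norm at most $D$.

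Consider the end of frame $k$. Let $N_{j,i}$ be the number of copies of $x_{j,i}$ added on behalf of plan $j$, and let $t_j=\sum_iN_{j,i}$. Theorem~\ref{thm:revise} gives $q_j\le Q_j$, so $t_j\le q_j(\frac32L_j+m)\le2Q_jL_j$. By \eqref{eq:length},
\begin{equation}
\label{eq:bias}
\sum_{j\le k}t_j\Delta(\mu_j)\le2K\sum_{j\le k}Q_jL_j\delta_j\le2K\sqrt{n}.
\end{equation}
Let $s$ be the sum of the decisions of the main phase. Since $\sum_ip_{j,i}v_{j,i}=0$,
\begin{align*}
\frac1D\Bigl(s-\sum_{j\le k}t_j\mu_j\Bigr)
&=\sum_{j\le k}\sum_i(N_{j,i}-q_jL_jp_{j,i})v_{j,i}\\
&=\sum_{j\le k}V_jc_j+\sum_{j\le k}q_j\sum_{i\ \mathrm{rare}}(a_{j,i}-L_jp_{j,i})v_{j,i}.
\end{align*}
By Theorem~\ref{thm:revise} and \eqref{eq:rare}, this vector has norm at most $\sqrt{3m}+\sqrt{m}\le4\sqrt{n}$. Substituting this bound and \eqref{eq:bias} into \eqref{eq:excess} completes the proof.
\end{IEEEproof}

\subsection{Convergence at every slot}

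\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that Algorithm~\ref{alg:main}, with $(n,K)$ as in \eqref{eq:nK}, satisfies
\begin{equation}
\label{eq:main}
\Delta(\bar{x}(T))\le CK\min\Bigl\{\frac{1}{\sqrt{T}},\frac{\sqrt{n}}{T}\Bigr\}\quad\text{for all }T\ge1 .
\end{equation}
In particular, with response queries and for every feasible problem, $f(\bar{x}(T))-\fopt$ and all components of $g(\bar{x}(T))$ are at most $CMD\min\{1/\sqrt{T},\sqrt{I}/T\}$ for all $T\ge1$.
\end{theorem}
\begin{IEEEproof}
For $T\le T_0$, inequality \eqref{eq:T0} gives $T\le80S_1\min\{T,n\}$. Since $S_1$ is an absolute constant, Lemma~\ref{lem:opening} proves \eqref{eq:main}.

Let $T>T_0$, and suppose a fraction $\beta\in(0,1]$ of the current frame has been played. Let $(t',s')$ and $(t'',s'')$ be the number and sum of the main-phase decisions at the start and at the end of this frame. Then $T-T_0=(1-\beta)t'+\beta t''$. By the ordering of the frame, the sum of these $T-T_0$ decisions is within $\sigma_ID$ of $(1-\beta)s'+\beta s''$. By \eqref{eq:excess} and Lemma~\ref{lem:ends}, their excess is at most
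\begin{equation*}
(1-\beta)t'\Delta(s'/t')+\beta t''\Delta(s''/t'')+MD\sigma_I\le6K\sqrt{n}+K\sigma_I,
\end{equation*}
where the first term is omitted if $t'=0$. Adding the opening phase gives
\begin{equation}
\label{eq:final}
T\Delta(\bar{x}(T))\le K\bigl(23\sqrt{80S_1n}+6\sqrt{n}+\sigma_I\bigr).
\end{equation}
Now \eqref{eq:main} follows from \eqref{eq:steinitz} and $I\le n\le T$.
\end{IEEEproof}

Theorem~\ref{thm:main} means that a single decision sequence has convergence time
\begin{equation*}
O\bigl(\min\{M^2D^2/\epsilon^2,\ MD\sqrt{I}/\epsilon\}\bigr)
\end{equation*}
for every $\epsilon\in(0,MD]$. This is $O(1/\epsilon)$ for each fixed problem, and the bound does not depend on the number of constraints or on the number of points in $\set{X}$. With the subproblems of \cite{SHN}, the time is still $O(1/\epsilon)$ whenever a Lagrange multiplier exists and a bound on its norm is known. The theorem of \cite{OpenAI} is used only for the last term of \eqref{eq:final}. The classical bound $\sigma_I\le I$ suffices for the $O(1/\epsilon)$ statements.

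\section{SAMPLE PROBLEMS AND LOWER BOUNDS}
\label{sec:sample}

The bounds in this section apply to every decision sequence, however it is computed. They therefore also apply to averages that start after a transient phase. Both examples use the single constraint $g_1\equiv-1$ and satisfy the Slater condition of \cite{SHN}.

\subsection{General problems}

The first example is the standard one for the Shapley--Folkman--Starr bound \cite{Starr}.

\begin{theorem}
\label{thm:lower}
For all $I\ge2$ and $T\ge1$, there is a problem with finite $\set{X}$, $M=1$, and $D=2$ in which every decision sequence has $\Delta(\bar{x}(T))\ge\frac25\min\{1/\sqrt{T},\sqrt{I}/T\}$.
\end{theorem}
\begin{IEEEproof}
Let $\nu=2\min\{\lfloor I/2\rfloor,T\}$, so that $\nu\ge\frac23\min\{I,T\}$. Let $\set{X}$ consist of the first $\nu$ standard basis vectors, and let $\set{Y}$ be the unit ball. Since $\nu/2$ is an integer not exceeding $T$, some $x^\ast\in\hull$ has $Tx^\ast_i\in\Z+\frac12$ for all $i\le\nu$. Take $f(x)=\norm{x-x^\ast}$. The vector $T\bar{x}(T)$ is integral, so $f(\bar{x}(T))\ge\sqrt{\nu}/(2T)$, while $\fopt=0$.
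\end{IEEEproof}

\subsection{Locally-smooth problems}

The locally-smooth assumption of \cite{SHN}, with its three constants equal to $1$, $1/4$, and $1/4$, requires a unique multiplier $\lambda^\ast$ such that, for $\lambda\in\Pi$,
\begin{equation}
\label{eq:smooth}
\begin{aligned}
d(\lambda^\ast)-d(\lambda)&\ge\tfrac14\norm{\lambda-\lambda^\ast}^2&&\text{if }\norm{\lambda-\lambda^\ast}\le1,\\
d(\lambda^\ast)-d(\lambda)&>\tfrac14&&\text{otherwise}.
\end{aligned}
\end{equation}

\begin{theorem}
\label{thm:smooth}
For every $I\ge3$ there is a problem satisfying \eqref{eq:smooth}, with $M=\sqrt2$, $D\le8$, and $\norm{\lambda^\ast}=1$, that has the following property. If $\epsilon>0$ and a decision sequence has $\Delta(\bar{x}(T))\le\epsilon$ for all $T\in\{T_1,\dotsc,2T_1\}$, where $T_1\ge1$, then
\begin{equation*}
T_1\ge\frac{1}{111}\min\Bigl\{\frac{1}{\epsilon^{1.5}},\frac{\sqrt{I}}{\epsilon}\Bigr\}.
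\end{equation*}
\end{theorem}
\begin{IEEEproof}
Let $\nu=I-1$. Let $b_i\in\R^\nu$ be the $i$th standard basis vector minus $(1/\nu,\dotsc,1/\nu)$. Write points of $\R^I$ as $(a,c)\in\R^\nu\times\R$, and define
\begin{align*}
\set{X}&=\{(b_i+u,\norm{u}^2):1\le i\le\nu,\ \norm{u}\le1\},\\
\set{Y}&=\{(a,c):\norm{a}\le3,\ |c|\le2\},\qquad f(a,c)=\norm{a}+c .
\end{align*}
Since $\sum_ib_i=0$, we have $\fopt=0$.

We first verify \eqref{eq:smooth}. Write $\lambda=(w,z,\zeta)\in\R_+\times\R^\nu\times\R$, and let $\lambda^\ast=(0,0,1)$. Then $d(\lambda^\ast)=0$. Suppose $\norm{\lambda-\lambda^\ast}\le1$. Evaluate the Lagrangian at the point of $\set{X}$ given by $u=-z/2$ and an index $i$ with $z^\top b_i\le0$, and at the better of $y=(0,\pm2)$. This gives
\begin{align*}
d(\lambda)&\le-w-\tfrac12\norm{z}^2+\tfrac{\zeta}{4}\norm{z}^2-2|\zeta-1|\\
&\le-w-\tfrac14\norm{z}^2-|\zeta-1|\le-\tfrac14\norm{\lambda-\lambda^\ast}^2 .
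\end{align*}
By concavity, $d(\lambda)\le-\frac14\norm{\lambda-\lambda^\ast}$ at larger distances. So $\lambda^\ast$ is unique and \eqref{eq:smooth} holds.

Now write $x(t)=(b_{i(t)}+u(t),\norm{u(t)}^2)$, and put $\eta=2\epsilon T_1$. The hypothesis implies
\begin{equation}
\label{eq:sustained}
\Bigl\lVert\sum_{t<T}(b_{i(t)}+u(t))\Bigr\rVert+\sum_{t<T}\norm{u(t)}^2\le\eta\qquad(T_1\le T\le2T_1).
\end{equation}
Consider $W\le\nu/2$ consecutive slots in $\{T_1,\dotsc,2T_1-1\}$. If index $i$ occurs $k_i$ times in this window, the sum of the $b_{i(t)}$ has squared norm $\sum_ik_i^2-W^2/\nu\ge W/2$. Applying \eqref{eq:sustained} at both ends of the window gives
\begin{equation}
\label{eq:window}
\Bigl\lVert\sum_{t\in\text{window}}u(t)\Bigr\rVert\ge\sqrt{W/2}-2\eta .
\end{equation}
With $W=1$, this shows $\sqrt{\eta}+2\eta\ge1/\sqrt2$, so $\eta\ge1/8$. Next take $W=\lceil32\eta^2\rceil\le96\eta^2$ and distinguish two cases.

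i) If $W>\nu/2$, then $\eta^2>\nu/192\ge I/288$. Hence $T_1>\sqrt{I}/(34\epsilon)$.

ii) If $W\le\nu/2$, the right side of \eqref{eq:window} is at least $\sqrt{W/8}$. By the Cauchy--Schwarz inequality, each window contributes at least $1/8$ to $\sum_t\norm{u(t)}^2$. There are $\lfloor T_1/W\rfloor$ disjoint windows, so \eqref{eq:sustained} gives
\begin{equation*}
T_1<W(8\eta+1)\le1536\eta^3=12288\,\epsilon^3T_1^3 .
\end{equation*}
Hence $T_1>1/(111\epsilon^{1.5})$.
\end{IEEEproof}

\subsection{Summary of convergence results}

Table~\ref{tab:summary} collects the bounds, with all problem constants other than $I$ held fixed. In the locally-smooth column, the branch $1/\epsilon^{1.5}$ is attained by the algorithm of \cite{SHN}, and the branch $\sqrt{I}/\epsilon$ by Algorithm~\ref{alg:main}. The latter has the smaller order once $\epsilon<1/I$. For locally-polyhedral problems, both algorithms take $O(1/\epsilon)$ slots. The constant in \cite{SHN} depends on the sharpness of the dual maximum, and ours depends on $I$.

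\begin{table}
\centering
\caption{Worst-case convergence times}
\label{tab:summary}
\begin{tabular}{|l|c|c|}
\hline
& General & Locally smooth, unique multiplier\\
\hline
Dual subgradient \cite{SHN} & $O(1/\epsilon^2)$ (Slater) & $O(1/\epsilon^{1.5})$\\
Algorithm~\ref{alg:main} & $O(\min\{1/\epsilon^2,\sqrt{I}/\epsilon\})$ & $O(\sqrt{I}/\epsilon)$\\
Any decision sequence & $\Omega(\min\{1/\epsilon^2,\sqrt{I}/\epsilon\})$ & $\Omega(\min\{1/\epsilon^{1.5},\sqrt{I}/\epsilon\})$\\
\hline
\end{tabular}
\end{table}

\section{CONCLUSION}
\label{sec:conclusion}

The worst-case error of time-average optimization after $T$ slots has order $MD\min\{1/\sqrt{T},\sqrt{I}/T\}$. One deterministic algorithm attains this order at all times, using at most one linear minimization over the decision set per slot. Advance knowledge of the decision set and of the horizon would therefore save only a constant factor in the worst case. The result concerns the number of slots. Our absolute constant is large, and the algorithm stores past plans and solves auxiliary convex programs. We do not know whether an update as cheap as drift-plus-penalty can achieve the same guarantee.

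\end{document}
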